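# The Duality Theorem in Linear Programming by Cancellation

Claude

*Autonomous unpublished manuscript*

Bratton<sup>1</sup> extended the duality theorem of linear programming to ordered locally convex spaces, under the hypothesis that two cones formed from the data are closed. This note proves his theorem, with the same hypothesis and all five conclusions, from the bipolar theorem and one observation. A suitable translate of the feasible set $S$ lies in a multiple of it:

$$w+S\subset(1+\lambda)S .$$

One takes the infimum of the objective on both sides and cancels. Once the cones are closed, this single step gives the feasibility of the opposite program, the absence of a gap and the attainment of the optimum. Vertical hyperplanes need be neither excluded nor treated apart, and no auxiliary parameter is sent to zero.

The theorems are known, and only the argument is offered as new. Its core is the lemma of §3, and it is compared with earlier proofs in §5. The same lemma gives Bratton's form of Hurwicz's theorem (§4) and the duality theorem under his alternative hypothesis on the extension of positive functionals (§6).

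## §1 - The three programs

All spaces are real, and all cones contain $0$. Let $E$, $F$ be locally convex spaces, ordered by closed convex cones $P$, $Q$. The duals $E'$, $F'$ always carry the weak-* topology, so that their continuous linear forms are given by the points of $E$, $F$.

For a set $\Gamma$ in a locally convex space, let $\Gamma^\oplus$ be the cone of continuous linear forms which are $\ge0$ on $\Gamma$. The duals are ordered by $P^\oplus$ and $Q^\oplus$. The only tool required is the bipolar theorem (see the appendix):

$$\Gamma^{\oplus\oplus}=\overline\Gamma\quad\text{for every convex cone }\Gamma. \tag{1.1}$$

In particular, a vector of $E$ or $F$ is positive exactly when every positive continuous form is $\geq 0$ on it.

Fix a continuous linear map $T:E\to F$ with transpose $T'$, and elements $a\in E'$, $b\in F$. Put

$$K=\{x\in E: x\ge0,\ Tx\le b\},\qquad K'=\{y\in F': y\ge0,\ T'y\ge a\}.$$

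The programs are:

(I) Maximize $\langle x,a\rangle$ over $K$.

(II) Minimize $\langle b,y\rangle$ over $K'$.

(III) Find a saddlepoint (maximum in $x\ge0$, minimum in $y\ge0$) of $\varphi(x,y)=\langle x,a\rangle+\langle b,y\rangle-\langle Tx,y\rangle$.

Write $\alpha=\sup_{x\in K}\langle x,a\rangle$ and $\beta=\inf_{y\in K'}\langle b,y\rangle$. The supremum of the void set is $-\infty$ and its infimum is $+\infty$, so a finite value implies feasibility.

The hypothesis concerns the convex cones

$$C=\{(s+\langle b,y\rangle,\ p-T'y):\ s\ge0,\ p\in P^\oplus,\ y\in Q^\oplus\}\subset R\times E',$$

$$D=\{(s-\langle x,a\rangle,\ q+Tx):\ s\ge0,\ q\in Q,\ x\in P\}\subset R\times F .$$

**(H)** $C$ and $D$ are closed.

These cones are the images of the positive cones under the transposes of $(\lambda,x)\mapsto(\lambda,x,\lambda b-Tx)$ and $(\lambda,y)\mapsto(\lambda,y,T'y-\lambda a)$. Thus (H) is exactly Bratton's hypothesis.

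## §2 - What needs no hypothesis

This section is classical. Call $(x,y)$ *matched* when $x\in K$, $y\in K'$ and $\langle x,a\rangle=\langle b,y\rangle$.

**Prop. 1** - *For $x\in K$ and $y\in K'$,*

$$\langle x,a\rangle\le\langle Tx,y\rangle\le\langle b,y\rangle. \tag{2.1}$$

*The solutions of (III) are the matched pairs. For such a pair, $x$ solves (I), $y$ solves (II), and $\varphi(x,y)=\alpha=\beta$.*

Proof: The inequalities say that $\langle x,T'y-a\rangle\ge0$ and $\langle b-Tx,y\rangle\ge0$, which is clear. They also give the last assertion.

Now let $x\ge0$, $y\ge0$. The infimum of $\varphi(x,\eta)=\langle x,a\rangle+\langle b-Tx,\eta\rangle$ over $\eta\ge0$ is $\langle x,a\rangle$ if $x\in K$, and is $-\infty$ otherwise, by (1.1). The supremum of $\varphi(\xi,y)=\langle b,y\rangle-\langle\xi,T'y-a\rangle$ over $\xi\ge0$ is $\langle b,y\rangle$ if $y\in K'$, and is $+\infty$ otherwise. The pair is a saddlepoint exactly when this infimum and this supremum agree, that is, when it is matched. Q.E.D.

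## §3 - The cancellation lemma

Let $X$ be a locally convex space. An element $(\lambda,w)$ of $R\times X'$ acts on $R\times X$ by $(r,u)\mapsto\lambda r+\langle u,w\rangle$.

**Lemma** - *Let $\Gamma$ be a convex cone in $R\times X$, let $S=\{z\in X':(1,z)\in\Gamma^\oplus\}$, and let $c\in X$. If $m=\inf_{z\in S}\langle c,z\rangle$ is finite, then $(-m,c)\in\Gamma^{\oplus\oplus}=\overline\Gamma$.*

Proof: Given $(\lambda,w)\in\Gamma^\oplus$, we must show that $\langle c,w\rangle\ge\lambda m$. After scaling we may suppose $|\lambda|<1$. For $z\in S$ the sum $(1+\lambda,\,z+w)$ lies in the cone $\Gamma^\oplus$. Hence

$$w+S\subset(1+\lambda)S .$$

Taking the infimum of $c$ on each side gives $\langle c,w\rangle+m\ge(1+\lambda)m$. Cancel $m$. Q.E.D.

Remarks - 1. The statement is in substance Duffin's theorem that the value of a consistent program is the subvalue of its dual.<sup>2</sup>

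2. The closest argument I know is that of Khanh, Khoa and Mo.<sup>3</sup> In the present notation, they show that $\lambda\ge0$, fix $z\in S$, form the feasible point $(w+\gamma z)/(\lambda+\gamma)$, and let $\gamma\downarrow0$. The change made here is to fix the weight and let $z$ range over $S$. The limit in $\gamma$ then disappears, and the sign of $\lambda$ plays no part. Cancelling a common summand through its support function is an old device, familiar in connection with Rådström's cancellation law.<sup>4</sup>

## §4 - Attainment, and Hurwicz's theorem

**Prop. 2** - *If $C$ is closed, then*

(A) *whenever $\alpha$ is finite, some $y\in K'$ has $\langle b,y\rangle=\alpha$.*

*If $D$ is closed, then*

(B) *whenever $\beta$ is finite, some $x\in K$ has $\langle x,a\rangle=\beta$.*

Proof: The value of $(\lambda,x)$ on the general element of $C$, and that of $(\lambda,y)$ on the general element of $D$, are respectively

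$$\lambda s+\langle x,p\rangle+\langle\lambda b-Tx,y\rangle,\qquad \lambda s+\langle q,y\rangle+\langle x,T'y-\lambda a\rangle. \tag{4.1}$$

In each sum the three terms vary independently over cones. Putting $\lambda=1$ and using (1.1) for $P$ and $Q$, one sees that the set $S$ of the lemma is $K$ for $\Gamma=C$ and is $K'$ for $\Gamma=D$.

With $c=-a$, the lemma gives $(\alpha,-a)\in C$. This says that some $y\in K'$ has $\langle b,y\rangle\le\alpha$. With $c=b$, it gives $(-\beta,b)\in D$. This says that some $x\in K$ has $\langle x,a\rangle\ge\beta$. Both inequalities are equalities by (2.1). Q.E.D.

The cone $C$ does not depend on $a$, and the first half of Prop. 2 has a converse. It will not be needed in §5.

**Theorem 1 (Hurwicz, Bratton)** - *Suppose $K$ nonvoid. Then (A) holds for every $a\in E'$ if and only if $C$ is closed.*

Proof: Sufficiency is in Prop. 2. For necessity, let $(r,u)\in\overline C$. Each $x\in K$ has $(1,x)\in C^\oplus$, so $r+\langle x,u\rangle\ge0$. For $a=-u$ the value $\alpha$ is therefore finite and at most $r$. By (A) there is $y\ge0$ with $u+T'y\ge0$ and $\langle b,y\rangle\le r$, which means that $(r,u)\in C$. Q.E.D.

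## §5 - The duality theorem

**Theorem 2 (Duality theorem)** - *With the data of §1, assume (H). Then:*

(1) *$\langle x,a\rangle\le\langle Tx,y\rangle\le\langle b,y\rangle$ for all $x\in K$, $y\in K'$.*

(2) *When $K$ is nonvoid, $a$ is bounded above on $K$ if and only if $K'$ is nonvoid. When $K'$ is nonvoid, $b$ is bounded below on $K'$ if and only if $K$ is nonvoid.*

(3) *Either all three programs are solvable or none is.*

(4) *A pair $(x,y)$ solves (III) if and only if $x$ solves (I) and $y$ solves (II).*

(5) *When solvable, the three programs have a common value.*

Proof: Assertion (1) is (2.1). In (2), the "if" parts follow from (2.1), and the "only if" parts from (A) and (B).

If $\alpha$ is finite, (A) and (2.1) give a solution of (II) with $\beta=\alpha$, and (B) completes it to a matched pair. If $\beta$ is finite, use (B) and then (A). So as soon as either value is finite, $\alpha=\beta$ and a matched pair exists.

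A solution of any of the programs makes $\alpha$ or $\beta$ finite, so Prop. 1 gives (3) and (5). Since then $\alpha=\beta$, any solutions of (I) and (II) are matched, and Prop. 1 gives (4). Q.E.D.

Remarks - 1. Bratton also homogenizes and passes to bipolars. He then treats $\lambda>0$ by division and $\lambda=0$ by a separate limiting argument. The lemma replaces both cases.

2. The shortest earlier proof known to me is Barvinok's.<sup>5</sup> It first obtains an optimum from closedness, then displaces the optimal point by $\varepsilon$ and separates it from the cone. It next shows that the hyperplane is not vertical, normalizes it to get a nearly optimal point of the opposite program, and lets $\varepsilon\to0$. Here the bipolar theorem is applied at the exact value. The preliminary existence argument, the displacement, the proof of nonverticality and the limit in $\varepsilon$ all drop out, and the one inclusion of §3 takes their place.

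3. The theorem can also be derived from conjugate duality.<sup>6</sup> That route rests on the biconjugate theorem, whose usual proof contains the treatment of vertical hyperplanes.

## §6 - The extension hypothesis

Following Bratton, say that a subspace of an ordered locally convex space is *of type $\varepsilon$* if every positive continuous linear form on it has a positive continuous linear extension to the whole space. Consider the hypothesis:

**(H')** The subspaces $W=\{(x,\lambda b-Tx):x\in E,\ \lambda\in R\}$ of $E\times F$ and $W'=\{(T'y-\lambda a,y):y\in F',\ \lambda\in R\}$ of $E'\times F'$ are of type $\varepsilon$.

Bratton reaches the next result through a separate theory of extensions and a second duality theorem. Because the lemma allows $\lambda$ to have either sign, it applies directly.

**Theorem 3** - *The conclusions of Theorem 2 hold under (H') in place of (H).*

Proof: The proof of Theorem 2 used (H) only through (A) and (B), so it suffices to establish these.

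Let $\alpha$ be finite. Apply the lemma, with $c=-a$, to the subcone of $C$ obtained by taking $s=0$. By (4.1), $S$ is still $K$, and the conclusion reads

$$\lambda\alpha-\langle x,a\rangle\ge0\quad\text{whenever }\lambda\in R,\ x\ge0,\ \lambda b-Tx\ge0. \tag{6.1}$$

Choose $\eta\in F'$ with $\langle b,\eta\rangle=\alpha$. (If all forms vanish at $b$, then (6.1) with $x=0$, $\lambda=\pm1$ gives $\alpha=0$, and $\eta=0$ serves.) The continuous form $(x,v)\mapsto\langle v+Tx,\eta\rangle-\langle x,a\rangle$ equals $\lambda\alpha-\langle x,a\rangle$ on $W$, so it is positive there. A positive extension of its restriction to $W$ is a pair $p\ge0$, $y\ge0$ with

$$\langle x,p\rangle+\langle\lambda b-Tx,y\rangle=\lambda\alpha-\langle x,a\rangle\quad\text{for all }\lambda,\ x.$$

Hence $\langle b,y\rangle=\alpha$ and $T'y=a+p\ge a$, which is (A).

Let $\beta$ be finite. The subcone $s=0$ of $D$, with $c=b$, gives $\langle b,y\rangle-\lambda\beta\ge0$ whenever $y\ge0$ and $T'y-\lambda a\ge0$. As before, there is $\xi\in E$ with $\langle\xi,a\rangle=\beta$. The continuous form $(u,y)\mapsto\langle b-T\xi,y\rangle+\langle\xi,u\rangle$ equals $\langle b,y\rangle-\lambda\beta$ on $W'$, so it is positive there. By (1.1), a positive extension of its restriction is a pair $x\ge0$, $q\ge0$ with

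$$\langle x,T'y-\lambda a\rangle+\langle q,y\rangle=\langle b,y\rangle-\lambda\beta\quad\text{for all }\lambda,\ y.$$

Hence $\langle x,a\rangle=\beta$, and $\langle b-Tx,y\rangle=\langle q,y\rangle\ge0$ for all $y\ge0$. Thus $x\in K$, which is (B). Q.E.D.

## § Appendix - The facts used about locally convex spaces

Two standard results are assumed.<sup>7</sup>

(a) Every weak-* continuous linear form on the dual of a locally convex space is evaluation at a point of the space.

(b) If $A$ is a nonvoid closed convex set in a locally convex space and $e\notin A$, then some continuous linear form $f$ satisfies $f(e)<\inf_A f$.

Formula (1.1) follows from (b). The set $\Gamma^{\oplus\oplus}$ is closed and contains $\Gamma$, so it contains $\overline\Gamma$. If $e\notin\overline\Gamma$, take $f$ as in (b) with $A=\overline\Gamma$. A linear form bounded below on a cone has infimum $0$ there. So $f\in\Gamma^\oplus$ and $f(e)<0$, whence $e\notin\Gamma^{\oplus\oplus}$. Q.E.D.

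## Footnotes

(1) D. Bratton, *The duality theorem in linear programming*, Cowles Commission Discussion Paper, Mathematics No. 427 (1955). Theorems 1, 2 and 3 above are his Theorems 1, 2 and 5. His Theorem 1 sharpens results of L. Hurwicz, Cowles Commission Discussion Paper, Economics No. 2109.

(2) R. J. Duffin, Infinite programs, in *Linear Inequalities and Related Systems*, Annals of Mathematics Studies 38 (1956), 157-170. See also K. S. Kretschmer, Programmes in paired spaces, Canad. J. Math. 13 (1961), 221-238.

(3) P. D. Khanh, V. V. H. Khoa and T. H. Mo, *Algebraic Farkas lemma and strong duality for perturbed conic linear programming*, arXiv:2601.10390 (2026), proof of Theorem 3.1.

(4) H. Rådström, An embedding theorem for spaces of convex sets, Proc. Amer. Math. Soc. 3 (1952), 165-169.

(5) A. Barvinok, *A Course in Convexity*, Amer. Math. Soc. (2002), Chapter IV, Theorem 7.2. The proof is outlined in T. Ajayi, A. Gupte, A. Khademi and A. J. Schaefer, *On strong duality, theorems of the alternative, and projections in conic optimization*, arXiv:2009.06550, Remark 3.

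(6) A. Shapiro, On duality theory of conic linear problems, in *Semi-Infinite Programming*, Kluwer (2001), Proposition 2.6; C. Zălinescu, *On the duality gap and Gale's example in conic linear programming*, arXiv:2205.12631, §2.

(7) N. Bourbaki, *Topological Vector Spaces*, Chapter II, §§5-6.
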